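# A SHORT PROOF FOR THE ASYMMETRIC STOCHASTIC USER EQUILIBRIUM PROBLEM WITH ELASTIC DEMAND AND LINK CAPACITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the theorem of Meng, Liu and Wang (2014) that the capacitated stochastic user equilibrium (SUE) problem is equivalent to a solvable, monotone and Lipschitz-continuous variational inequality (VI) on a box. As in their work, travel times are non-negative with a positive definite, possibly asymmetric Jacobian, and demand is bounded, non-increasing and vanishes at infinite cost. A single inequality for the expected minimum cost yields monotonicity, a global Lipschitz constant and a bound on the multipliers. No derivative of the equilibrium and no tail estimate for the perception errors is needed. Continuous differentiability follows separately when demand and choice probabilities are continuously differentiable. The size of the box has to be corrected: an example shows that the originally printed size can be too small.

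**Key words:** Stochastic user equilibrium; Capacity constraints; Elastic demand; Variational inequality; Co-coercivity

## 1. INTRODUCTION

Under the SUE principle of Daganzo and Sheffi (1977), each driver takes the path that he or she perceives as cheapest. Link capacities enter this model through multipliers, which act as tolls or queuing delays on saturated links. When link interactions are asymmetric, the usual minimization models are unavailable, so the existence of the multipliers needs another argument.

Meng, Liu and Wang (2014), hereafter MLW, treated the problem by regarding the spare capacity at equilibrium as a function $\Phi$ of the multipliers. Their main theorem, stated as four propositions, says that $\Phi$ is monotone, continuously differentiable and Lipschitz-continuous on compact sets, and that its VI on a large box is equivalent to the capacitated equilibrium conditions. These conditions therefore have a solution.

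### 1.1 Relevant Studies

Side constraints in deterministic assignment were analyzed by Larsson and Patriksson (1999). For SUE with fixed demand, Bell (1995) handled capacities in the logit model, and Meng et al. (2008) handled general errors with separable travel times. Cantarella (1997) proved existence and uniqueness for the asymmetric problem with elastic demand and no capacities, using a fixed point of a monotone loading map. Meng and Liu (2011) and Liu et al. (2014) developed related models for cordon pricing.

More recently, Maheshwari et al. (2021) proved monotone and differentiable dependence on tolls for logit choice on parallel links. Yao and Zhang (2026) studied an asymmetric Markovian equilibrium in link-cost space, obtaining existence from monotone loading and a coercive supply map. We know of no later proof of the full MLW theorem, and so take the original proof as the benchmark.

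That proof has two laborious parts. Lipschitz continuity is reached through explicit Jacobians, the implicit function theorem and the mean value theorem (MLW, eqns. (41)–(51)). The multipliers are bounded through two thresholds, a case distinction on path tolls, a bound on travel times and a union bound over paths (MLW, eqns. (52)–(72)).

### 1.2 Objective and Contributions

The objective is to remove both parts. The only fact about route choice that we need, apart from continuity, is that a driver may keep the same path when costs change (Lemma 1).

- Applied to **two equilibria**, this fact gives uniqueness, monotonicity and a global Lipschitz constant in one estimate (Proposition 1, which covers MLW's Propositions 1 and 3). Differentiability (Proposition 2) is then a side result on which nothing else depends.
- Applied to **a cost vector and the zero vector**, it shows that a saturated link has bounded cost (Proposition 3). Equivalence and existence follow (Proposition 4).

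Several ingredients are classical. Lemma 1 is the supergradient inequality for the satisfaction function (see Sheffi, 1985). Its use for monotonicity follows Cantarella (1997) and MLW, and the use of the implicit function theorem follows MLW. Deriving Lipschitz dependence from strong monotonicity is standard in sensitivity analysis (Dafermos, 1988). The step we have not seen elsewhere is Proposition 3, a first-moment argument of the same kind as Markov's inequality. Beyond elementary analysis, the proofs invoke only Brouwer's fixed-point theorem and the implicit function theorem.

Section 2 states the problem and Section 3 contains the whole proof. Section 4 draws an algorithmic consequence, Section 5 explains the correction to the box, and Section 6 concludes.

## 2. PROBLEM DESCRIPTION

### 2.1 Notation and Assumptions

Let $A$ and $W$ be the finite sets of links and origin-destination (OD) pairs. Pair $w$ has a finite non-empty path set $R_w$. Path $k\in R_w$ has link incidence vector $\delta_k\in\{0,1\}^A$ and perception error $\zeta_{wk}$. Each link $a$ of a non-empty set $\bar A\subseteq A$ has a capacity $H_a>0$. Vectors indexed by $\bar A$ are extended by zero to $A$, and $\|\cdot\|$ is the Euclidean norm.

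Given demand bounds $\bar q_w>0$, link flows lie in the compact convex set

$$\Theta=\Big\{\sum_{w\in W}\sum_{k\in R_w} f_{wk}\delta_k \;:\; f\ge 0,\ \sum_{k\in R_w}f_{wk}\le \bar q_w \text{ for all } w\Big\}. \tag{1}$$

We assume the following, all of which hold in the setting of MLW.

**(A1)** The errors are flow-independent and integrable, and $\zeta_{wk}-\zeta_{wl}$ has no atoms for $k\ne l$.

**(A2)** Each demand function $D_w:\mathbb R\to[0,\bar q_w]$ is continuous and non-increasing, and $D_w(s)\to0$ as $s\to+\infty$.

**(A3)** The travel time vector $t(v)$ is continuously differentiable near $\Theta$. On $\Theta$ it is non-negative, and $z^T\nabla t(v)z>0$ for all $z\neq0$. No symmetry is required.

For link costs $x\in\mathbb R^A$, let $k_w(x)$ be the random path minimizing $\delta_k^Tx+\zeta_{wk}$ over $R_w$. By (A1) it is almost surely unique. The satisfaction and the vector of link usage probabilities are

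$$S_w(x)=E\min_{k\in R_w}\big(\delta_k^Tx+\zeta_{wk}\big),\qquad P_w(x)=E\,\delta_{k_w(x)}\in[0,1]^A, \tag{2}$$

and the network loading is

$$L(x)=\sum_{w\in W}D_w\big(S_w(x)\big)P_w(x)\in\Theta. \tag{3}$$

The function $S_w$ is Lipschitz. A unique minimizer is unchanged by a sufficiently small change in $x$, so $P_w$ is continuous by dominated convergence. Hence $L$ is continuous.

Let $\mu>0$ be the minimum of $z^T\nabla t(v)z$ over $v\in\Theta$ and $\|z\|=1$. Integration along a segment gives

$$(v-v')^T\big(t(v)-t(v')\big)\ge\mu\|v-v'\|^2,\qquad v,v'\in\Theta. \tag{4}$$

### 2.2 Generalized SUE Conditions

A flow $v\in\Theta$ and a multiplier vector $u\in\mathbb R^{\bar A}$ satisfy the *generalized SUE conditions* (MLW, eqns. (9)–(12)) if

$$v=L\big(t(v)+u\big), \tag{5}$$

$$u_a\ge0,\qquad v_a\le H_a,\qquad u_a(H_a-v_a)=0,\qquad a\in\bar A. \tag{6}$$

## 3. MATHEMATICAL MODEL

Proposition 1 will show that eqn. (5) has a unique solution $v(u)$. Put $\Phi(u)=(H_a-v_a(u))_{a\in\bar A}$. For $\Omega\subseteq\mathbb R^{\bar A}$, the model $VI(\Phi,\Omega)$ asks for $u\in\Omega$ with

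$$\Phi(u)^T(u'-u)\ge0\qquad\text{for all }u'\in\Omega. \tag{7}$$

**LEMMA 1.** *Under (A1)–(A2), for all $x,y\in\mathbb R^A$ and $w\in W$,*

$$P_w(x)^T(x-y)\le S_w(x)-S_w(y), \tag{8}$$

*and consequently*

$$\big(L(x)-L(y)\big)^T(x-y)\le0. \tag{9}$$

**PROOF.** The path $k=k_w(x)$ is still available at costs $y$, so

$$S_w(y)\le E\big(\delta_k^Ty+\zeta_{wk}\big)=S_w(x)-P_w(x)^T(x-y).$$

This is (8). Now put $d=D_w(S_w(x))$ and $d'=D_w(S_w(y))$. Adding $d$ times (8) to $d'$ times (8) with $x$ and $y$ exchanged gives

$$\big(dP_w(x)-d'P_w(y)\big)^T(x-y)\le(d-d')\big(S_w(x)-S_w(y)\big)\le0,$$

because $D_w$ is non-increasing. Summing over $w$ gives (9). $\square$

### 3.1 Monotonicity and Continuity of $\Phi$

**PROPOSITION 1.** *Under (A1)–(A3), eqn. (5) has exactly one solution $v(u)\in\Theta$ for each $u\in\mathbb R^{\bar A}$, and*

$$\big(\Phi(u)-\Phi(u')\big)^T(u-u')\ \ge\ \mu\|v(u)-v(u')\|^2\ \ge\ \mu\|\Phi(u)-\Phi(u')\|^2. \tag{10}$$

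*In particular, $\Phi$ is monotone. Both $v(\cdot)$ and $\Phi$ are Lipschitz-continuous on all of $\mathbb R^{\bar A}$ with constant $1/\mu$.*

**PROOF.** The continuous map $v\mapsto L(t(v)+u)$ sends $\Theta$ into itself, so it has a fixed point by Brouwer's theorem. Let $v$ and $v'$ be any fixed points for $u$ and $u'$. Apply (9) with $x=t(v)+u$ and $y=t(v')+u'$, and then (4):

$$-(v-v')^T(u-u')\ \ge\ (v-v')^T\big(t(v)-t(v')\big)\ \ge\ \mu\|v-v'\|^2. \tag{11}$$

Taking $u=u'$ proves uniqueness. Since $\Phi(u)-\Phi(u')$ is the restriction of $-(v-v')$ to $\bar A$, (11) gives (10). By the Cauchy–Schwarz inequality, it also gives $\|\Phi(u)-\Phi(u')\|\le\|v-v'\|\le\|u-u'\|/\mu$. $\square$

The next proposition uses the smoothness on which MLW's eqns. (43)–(44) rest. It is not needed afterwards.

**PROPOSITION 2.** *If (A1)–(A3) hold and all $D_w$ and $P_w$ are continuously differentiable, then so is $\Phi$.*

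**PROOF.** By (8), $S_w(x)-S_w(y)$ lies between $P_w(x)^T(x-y)$ and $P_w(y)^T(x-y)$. Thus $\nabla S_w=P_w$, and $L$ is continuously differentiable.

At a solution of (5), the Jacobian of $v-L(t(v)+u)$ with respect to $v$ is $I-BJ$, where $B=\nabla L(t(v)+u)$ and $J=\nabla t(v)$. By (9), $y^TBy\le0$ for every $y$. If $z=BJz$, then

$$\mu\|z\|^2\le(Jz)^Tz=(Jz)^TB(Jz)\le0,$$

so $z=0$. Hence $I-BJ$ is invertible. By the implicit function theorem, the continuous solution $v(u)$ is continuously differentiable, and so is $\Phi$. $\square$

### 3.2 The Variational Inequality Model on a Box

Call $M>0$ a *cutoff* if, for all $x\in\mathbb R^A_+$ and $b\in\bar A$,

$$L_b(x)\ge H_b\quad\Longrightarrow\quad x_b<M. \tag{12}$$

Put $\theta=\min_{a\in\bar A}H_a\big/\sum_{w\in W}\bar q_w>0$. By (A2), every sufficiently large $M$ satisfies

$$D_w\big(S_w(0)+\theta M\big)<\theta\bar q_w\qquad\text{for all }w\in W. \tag{13}$$

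**PROPOSITION 3.** *Under (A1)–(A2), every $M>0$ satisfying (13) is a cutoff.*

**PROOF.** Let $x\ge0$ and $L_b(x)\ge H_b$. Since $H_b\ge\theta\sum_w\bar q_w$, some OD pair has

$$D_w\big(S_w(x)\big)\,P_{wb}(x)\ge\theta\bar q_w.$$

The two factors are at most $\bar q_w$ and $1$, respectively. Therefore $P_{wb}(x)\ge\theta$ and $D_w(S_w(x))\ge\theta\bar q_w$. As $D_w$ is non-increasing, the latter inequality and (13) give $S_w(x)<S_w(0)+\theta M$. Now (8) with $y=0$ yields

$$\theta x_b\le P_w(x)^Tx\le S_w(x)-S_w(0)<\theta M.\qquad\square$$

**PROPOSITION 4.** *Assume (A1)–(A3). Let $M$ be any cutoff and $\Omega=[0,M]^{\bar A}$. Then $u$ solves $VI(\Phi,\Omega)$ if and only if $(v(u),u)$ satisfies the generalized SUE conditions. A solution exists, and all solutions have the same link flow.*

**PROOF.** A VI on a box can be read coordinate by coordinate. A point $u\in\Omega$ solves (7) exactly when, for every $a\in\bar A$,

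$$\text{(i) }\ \Phi_a(u)\le0\ \text{ if }u_a>0,\qquad\qquad\text{(ii) }\ \Phi_a(u)\ge0\ \text{ if }u_a<M. \tag{14}$$

Conditions (6) say that $u\ge0$, that (i) holds, and that $\Phi(u)\ge0$.

Both problems thus require $u\ge0$ and (i). These requirements force $u_a<M$ for every $a$. Indeed, if $u_a>0$, then $x=t(v(u))+u\ge0$ has $L_a(x)=v_a(u)\ge H_a$, so $u_a\le x_a<M$ by (12). It follows that $u\in\Omega$ and that (ii) reads $\Phi(u)\ge0$. The two problems therefore coincide.

Let $\Pi_\Omega$ be the projection onto $\Omega$. By Brouwer's theorem, the continuous map $u\mapsto\Pi_\Omega(u-\Phi(u))$ has a fixed point in $\Omega$, and such a point satisfies (14).

Finally, adding the inequalities (7) for two solutions $u$ and $u'$ gives $(\Phi(u)-\Phi(u'))^T(u-u')\le0$. Hence $v(u)=v(u')$ by (10). $\square$

Conditions (6) are also the coordinate form of $VI(\Phi,\mathbb R_+^{\bar A})$, so that model has the same non-empty solution set. This completes the proof of the theorem.

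## 4. SOLUTION ALGORITHM

Propositions 1 and 4 supply the monotonicity, Lipschitz continuity and solvability that MLW use to apply the prediction-correction method of He and Liao (2002). Inequality (10) is the stronger property of co-coercivity, under which one projection per iteration is known to suffice (see Marcotte and Wu, 1995). We include the argument for completeness.

**PROPOSITION 5.** *In the setting of Proposition 4, let $0<\eta<2\mu$ and $u^{(0)}\in\Omega$. With $\Phi$ evaluated exactly, the iteration*

$$u^{(n+1)}=\Pi_\Omega\big(u^{(n)}-\eta\,\Phi(u^{(n)})\big) \tag{15}$$

*converges to a solution of $VI(\Phi,\Omega)$.*

**PROOF.** Any solution $u^*$ is a fixed point of (15). The projection is non-expansive, so (10) gives

$$\|u^{(n+1)}-u^*\|^2\le\|u^{(n)}-u^*\|^2-\eta(2\mu-\eta)\|v(u^{(n)})-v(u^*)\|^2. \tag{16}$$

Hence $\Phi(u^{(n)})\to\Phi(u^*)\ge0$. If $\Phi_a(u^*)>0$, then (15) makes $u^{(n)}_a=0$ for all large $n$. Every cluster point therefore satisfies (6), and one exists because $\Omega$ is compact. Taking it as $u^*$ in (16) shows that the whole sequence converges. $\square$

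## 5. NUMERICAL EXAMPLE

This section shows why (13) replaces the printed size of the box. Let $h=\min_{a\in\bar A}H_a$, and let $T\ge0$ be the sum of the link travel times when every link carries $\sum_w\bar q_w$. For fixed $\gamma_1,\gamma_2\in(0,1)$, MLW's eqns. (52)–(54) admit any $M>0$ such that, for all $w\in W$ and $l\in R_w$,

$$D_w(\gamma_1M)\le\gamma_2h, \tag{17}$$

$$\sum_{k\in R_w\setminus\{l\}}\Pr\big(\zeta_{wk}-\zeta_{wl}\le T-(1-\gamma_1)M\big)\le\frac{\gamma_2h}{|W|\,\bar q_w}. \tag{18}$$

Take their suggested values $\gamma_1=0.5$ and $\gamma_2=0.9$. Consider one OD pair whose two paths share a first link $b$ and then use two parallel links. An unused return link makes the network strongly connected. Only $b$ is constrained, with $H_b=1$. Let

$$t_a(v)=0.1+0.01v_a,\qquad \bar q=1.8,\qquad D(s)=\frac{1.8}{1+e^{s-1}},$$

and let the two path errors be independent and normal with mean $0$ and variance $9$. Then $T=0.472$ and $S(0)=-3/\sqrt\pi$.

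The value $M=2$ satisfies (17), since $D(1)=0.9$. It satisfies (18), since $\Pr(\zeta_1-\zeta_2\le-0.528)<1/2$. However, for $0\le u\le2$ both paths cost at most $2.236$, so

$$S\le2.236-3/\sqrt\pi<0.55,\qquad v_b(u)\ge D(0.55)>1.09>H_b.$$

Thus $u=2$ solves $VI(\Phi,[0,2])$ but violates the capacity. The true multiplier is $1+\ln0.8+3/\sqrt\pi-0.215\approx2.254$. Condition (13) holds with $M=4.5$.

The failure comes from MLW's eqn. (68), which overlooks that the satisfaction can lie below every path cost. Their eqn. (69) also uses a factor $1/|W|$ that is absent from (17). Both points are repaired by replacing (17) with

$$D_w\big(S_w(0)+\gamma_1M\big)\le\gamma_2h/|W|. \tag{19}$$

Proposition 4 covers this repaired box as well, because MLW's case distinction shows that (18)–(19) define a cutoff. To see this, let $x\ge0$ and $x_b\ge M$, and fix $w$.

- If some $l\in R_w$ costs at most $\gamma_1M$, then $l$ avoids $b$. A path $k$ through $b$ is chosen only if $\zeta_{wk}-\zeta_{wl}\le-(1-\gamma_1)M$, and (18) applies.
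- Otherwise $S_w(x)\ge S_w(0)+\gamma_1M$, and (19) applies.

In either case pair $w$ sends at most $\gamma_2h/|W|$ through $b$, so $L_b(x)<H_b$. This check is only for comparison and plays no part in Section 3.

## 6. CONCLUSIONS

Under (A1)–(A3), the generalized SUE conditions are equivalent to a monotone and Lipschitz-continuous VI on every sufficiently large box, and they have a solution. The VI mapping is continuously differentiable when demand and choice probabilities are. This is the theorem of MLW, with the necessary correction to the size of the box.

The proof uses inequality (8) twice, once between two equilibria and once against zero costs. It also shows that the Lipschitz constant is global and that the equilibrium link flow is the same for all multiplier solutions. The bound (13) involves no travel time functions and no sum over paths, but it is not claimed to be the smallest possible.
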